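# A Scale Normalization That Makes Total Variation Blind Deconvolution Consistent on Dead Leaves and Polygonal Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation blind deconvolution fails when the blur is normalized in $L^1$, because the blurry image costs less than the sharp one. Jin, Roth and Favaro showed, for independent Gaussian gradients, that another normalization ranks the truth above this one rival. We ask whether a normalization can exclude every substantially wrong blur on images made of occluding objects. No $L^p$ norm does so for large blurs. We prove that a weighted geometric mean of the blur's Fourier magnitude does. In a continuous model, the global minimizers recover every blur supported in a given disc, of any radius, to any prescribed accuracy. This requires a sufficiently high frequency band for the mean, a large image, and small regularization and noise. The result holds for isotropic dead leaves images with independent gray levels, under the usual box constraint. For a class of isotropic polygonal mosaics, mean-square bounds can replace the box. We also show that no positive lower semicontinuous normalization makes the truth an exact global minimizer for all blurs.

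## 1 Introduction

Blind deconvolution seeks a blur $k_0$ and a sharp image $x_0$ given $y\approx k_0*x_0$. A standard approach minimizes a data term plus the total variation (TV) of the image [2]. It has long been known that the global minimum of this energy is in the wrong place [3, 4].

Jin, Roth and Favaro [1] traced the failure to the scale ambiguity between blur and image. Fixing the scale with a homogeneous function $\Phi$ of the blur turns the regularizer into $\Phi(k)\,\mathrm{TV}(x)$. For $\Phi=\|\cdot\|_p$ with $p\ge2$ and i.i.d. Gaussian gradients, they proved that the true pair costs no more than the no-blur pair in the large-image limit.

Two questions remain. First, there are infinitely many other rivals. An image can be partly deblurred, oversharpened, or given the right Fourier magnitude and the wrong phase. Second, image gradients are far from independent: they lie along contours that meet at junctions. One would like a normalization whose *global minimizer* is right, for *every* blur, on images with this structure. We give such a normalization.

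**Contributions:** We keep the TV prior and change only $\Phi$. We (1) give an explicit one-parameter family of normalizations; (2) prove that its global minimizers recover all blurs in a disc of any given radius, to any given accuracy, from large, low-noise dead leaves images under a box constraint; (3) prove the same, under mean-square bounds only, for polygonal mosaics that contain a triangular cell and whose parallel edges are collinear; and (4) show that $L^p$ norms cannot do this, and that exact recovery of all blurs is impossible for positive lower semicontinuous $\Phi$. Both image models are stationary and isotropic, with independent gray levels. The blur may be singular, non-invertible, and much larger than the objects in the scene.

## 2 Prior Work

The preference for the no-blur solution is analyzed in [3, 4, 5]. Cho and Lee [6] study conditions under which a sparse prior favors the sharp solution. Scale has been exploited through normalized sparsity [7], through penalties that couple blur and image [8], and through the Frobenius constraint [1, 9].

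Recovery theorems for such objectives have mostly concerned independent sources, starting with minimum entropy deconvolution [10]. Zhang et al. [9] analyze a single spike. Kuo et al. [11] recover shift-incoherent kernels from sparse i.i.d. spikes. Sun and Donoho [12] use i.i.d. spikes, an invertible filter and a rough initial guess. The last two works provide efficient algorithms and sample bounds, which we do not. In return, we need no incoherence, invertibility or initial guess, and we treat two-dimensional images with occlusions. We know of no earlier theorem that locates the global minimizers of a TV energy for arbitrary blurs on such images.

Averaging $\log|\hat k|$ is not new. It is the Jacobian term of quasi maximum likelihood deconvolution [13]. Dworaczyk and Español [14] recently added a log-determinant penalty to a quadratic image prior, and showed that it can exclude the no-blur solution as a local minimizer. Our contribution is the choice of frequency weight and the global recovery theorem.

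Matheron's dead leaves model is a standard model of natural images [15, 16]. That a straight edge probes one Fourier slice of the blur is the basis of [17]. Our proofs also borrow Wiener's method of detecting atoms by Fourier averages, zero counting as in Donnelly and Fefferman [18], and Córdoba's estimate for overlapping strips [19].

## 3 Blind Deconvolution

We work in the plane, with $\hat f(\xi)=\int e^{-i\xi\cdot z}f(z)\,dz$. Fix any $W\ge1$. Let $\mathcal K$ be the set of probability measures with mean zero supported in the closed disc of radius $W$. Centering removes the shift ambiguity. The set $\mathcal K$ is compact in the Wasserstein-1 distance $d$.

The image is observed on $Q=[-L,L]^2$, and the latent image lives on $Q^+=(-L-W,L+W)^2$. Following [1], we consider

$$\min_{k\in\mathcal K,\ x\text{ admissible}}\ \|y-k*x\|_{L^2(Q)}^2+\lambda\,\Phi(k)\,|\nabla x|(Q^+).\tag{1}$$

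### 3.1 Geometric-mean scale normalization

For $\Lambda\ge2$ define

$$\Phi_\Lambda(k)=\exp\int\log|\hat k|\,d\mu_\Lambda,\qquad d\mu_\Lambda=\frac{\mathbf 1\{\Lambda\le|\xi|\le\Lambda^2\}}{2\pi|\xi|^2\log\Lambda}\,d\xi.\tag{2}$$

The probability measure $\mu_\Lambda$ gives equal weight to each octave and each orientation in the band.

*Remark 1.* Like a norm, $\Phi_\Lambda$ is homogeneous of degree one, so it fixes the scale. Unlike a norm, it is multiplicative under convolution. The reward for removing one layer of blur therefore does not depend on how much blur has already been removed.

**Lemma 1.** *$\Phi_\Lambda$ is positive and continuous on $\mathcal K$.*

*Proof.* We use Cartan's estimate [20, Ch. I]. Let $f$ be entire with $f(0)=1$, and let $0<\eta<1$. Then in $|\zeta|\le r$, outside discs whose radii sum to at most $4\eta r$,
$$\log|f(\zeta)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta'|=2er}|f(\zeta')|.$$
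Apply this to $\hat k$ on each line through the origin. It shows that $\mu_\Lambda\{\log|\hat k|<-u\}$ decays exponentially in $u$, uniformly on $\mathcal K$. Since $|\hat k|\le1$, the logarithms are uniformly integrable, and both claims follow. ∎

### 3.2 Image models

A *mosaic* $\mathcal M$ is a random, locally finite partition of the plane into bounded cells, whose law is invariant under translations and rotations. Its edge set $J$ is a locally finite union of $C^1$ arcs, with finite mean length $\ell$ per unit area. Independently of $\mathcal M$, the cells receive i.i.d. gray levels $a_C\in[0,1]$ with mean $\bar a$ and variance $v>0$. The sharp image is $x_0=\sum_Ca_C\mathbf 1_C$. We assume that the colored mosaic is ergodic under translations.

For a stationary random function or measure $u$, write $\langle u\rangle=\mathbb E\int_{[0,1)^2}u$. Set
$$\mathrm{TV}(x)=\langle|\nabla x|\rangle,\qquad \tau=\mathrm{TV}(x_0)=\ell\,\mathbb E|a-a'|,$$
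where $a,a'$ are independent gray levels. We treat two settings.

**Setting A (dead leaves).** Opaque leaves are placed at the points of a homogeneous Poisson process in position and depth. The cells are their visible parts. The leaves are i.i.d., uniformly rotated, compact domains with piecewise $C^1$ boundary. Their diameters and perimeters are bounded above, and their inradii are bounded below. An image is admissible if $0\le x\le1$, the constraint used in [1, Sec. 3.2].

**Setting B (polygonal mosaics).** All edges are straight, parallel edges are almost surely collinear, and some cell is a triangle. Examples are Poisson–Voronoi mosaics, isotropic Poisson line mosaics, and dead leaves with triangular leaves. Fix any $V>\max(1,\tau)$. A stationary image is admissible if
$$\langle x^2\rangle\le V,\qquad\langle|x(\cdot+h)-x|^2\rangle\le V|h|\quad\text{for all }h\in\mathbb R^2.\tag{3}$$
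In Problem (1), we extend $x$ by zero and replace $\langle\cdot\rangle$ by $|Q|^{-1}\int_{\mathbb R^2}$. By the ergodic theorem, $x_0$ is admissible for large $L$.

An *explanation* of $k_0*x_0$ is a pair $(k,x)$ with $k*x=k_0*x_0$. Here $k\in\mathcal K$, and $x$ is an admissible random image of finite TV that is jointly stationary with the colored mosaic. Its *cost* is $\Phi(k)\mathrm{TV}(x)$.

### 3.3 What a normalization cannot do

Let $j_h$ denote the standard radial mollifier of radius $h$.

**Proposition 1.** *Let $\Phi=\|\cdot\|_p$ with $1\le p\le\infty$, and let $k_0=j_{W/2}*j_{W/2}$. In both settings, the half-deblurred explanation $(j_{W/2},\,j_{W/2}*x_0)$ has $O(1/W)$ times the cost of the truth.*

*Proof.* By scaling, $\|j_{W/2}\|_p/\|k_0\|_p$ does not depend on $W$. Also $|\nabla j_{W/2}*x_0|\le\|\nabla j_{W/2}\|_1=O(1/W)$. ∎

**Proposition 2.** *In both settings, for every lower semicontinuous $\Phi:\mathcal K\to(0,\infty)$ there is a $k_0\in\mathcal K$ for which some explanation is strictly cheaper than the truth.*

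*Proof.* We have
$$\tau-\mathrm{TV}(j_h*x_0)=\big\langle j_h*|\nabla x_0|-|j_h*\nabla x_0|\big\rangle,$$
and the integrand is nonnegative. Both models have junctions where $x_0$ jumps across two transversal edges. Rescaling at such a point shows that the integral over its $h$-neighborhood, divided by $h$, has a positive limit. By Fatou's lemma, $\mathrm{TV}(j_h*x_0)\le(1-ch)\tau$ for small $h$, with $c>0$.

Suppose the truth were always optimal. Comparing $(j_h^{*m},x_0)$ with $(j_h^{*(m-1)},j_h*x_0)$ and iterating gives $\Phi(j_h^{*m})\le(1-ch)^m\Phi(\delta_0)$ for $m\le W/h$. Take $m=\lfloor W/h\rfloor$ and let $h\to0$. The variance of $j_h^{*m}$ is $O(Wh)$, so $j_h^{*m}\to\delta_0$. Hence $\Phi(\delta_0)\le e^{-cW}\Phi(\delta_0)$, a contradiction. ∎

### 3.4 Global recovery

By Proposition 2, a continuous normalization can at best recover all blurs up to a tolerance. Normalization (2) achieves every tolerance.

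**Theorem 1.** *Fix an image model in Setting A or B, a radius $W\ge1$ and $\epsilon>0$. There is a $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$, all $k_0\in\mathcal K$ and all explanations $(k,x)$ of $k_0*x_0$,*
$$\Phi_\Lambda(k)\,\mathrm{TV}(x)\le\Phi_\Lambda(k_0)\,\mathrm{TV}(x_0)\quad\Longrightarrow\quad d(k,k_0)<\epsilon.$$

We prove this in Sec. 4. It yields the following statement for one finite, noisy image.

**Theorem 2.** *Under the assumptions of Theorem 1, fix $\Lambda\ge\Lambda_0$ and take $\Phi=\Phi_\Lambda$. For almost every $x_0$ there is a $\kappa>0$ with the following property. Let $L\ge1/\kappa$ and $0<\lambda\le\kappa$. Then for every $k_0\in\mathcal K$ and every $y$ with*
$$\|y-k_0*x_0\|^2_{L^2(Q)}\le\kappa\lambda|Q|,$$
*Problem (1) has a global minimizer, and every global minimizer satisfies $d(k,k_0)<\epsilon$.*

*Proof.* Existence follows from Lemma 1 and compactness in $BV$.

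Encode the colored mosaic by $x_0$ and by the indicator that two points share a cell. These lie in weak-$*$ compact balls of $L^\infty$. By the ergodic theorem, almost every realization has two properties: its translates over large squares equidistribute to the law of the model, and $|\nabla x_0|(Q^+)/|Q|\to\tau$. Fix such a realization.

Suppose the claim fails for each $\kappa=1/n$, with true blurs $k_{0,n}$ and minimizers $(k_n,x_n)$. Pass to limits $k_n\to k$ and $k_{0,n}\to k_0$, so that $d(k,k_0)\ge\epsilon$. Comparison with the true pair gives
$$\frac{\|k_n*x_n-k_{0,n}*x_0\|^2_{L^2(Q)}}{|Q|}\to0,\qquad\limsup_n\ \Phi_\Lambda(k_n)\frac{|\nabla x_n|(Q^+)}{|Q|}\le\Phi_\Lambda(k_0)\tau.$$

Translate the mosaic and $x_n$ together by a uniform point of $[-L+\sqrt L,L-\sqrt L]^2$. The $L^2$ and TV bounds make the resulting laws tight, with $x_n$ viewed in $L^1_{\rm loc}$. Any limit is stationary and has the colored mosaic as its first marginal. By lower semicontinuity and Lemma 1, it gives an explanation $(k,x)$ of $k_0*x_0$ that costs no more than the truth. This contradicts Theorem 1. ∎

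## 4 Scale Normalization Analysis

Suppose Theorem 1 is false. Then there is a sequence of counterexamples $(\Lambda,k_0,k,x)$ with
$$\Lambda\to\infty,\qquad k_0\to k_0^*,\qquad k\to k^*\ne k_0^*.$$
We suppress the sequence index. Limits and $o(1)$ refer to this sequence, with all other parameters fixed. We will show that $k^*=k_0^*$.

Since $\hat k$ is analytic, it is nonzero almost everywhere. Put $G=\hat k_0/\hat k$, and let $G[u]$ be the function with Fourier transform $G\hat u$. Multiplicativity turns the cost inequality into
$$\mathrm{TV}(x)\le A\tau,\qquad A=\exp\int\log|G|\,d\mu_\Lambda\le\int|G|\,d\mu_\Lambda.\tag{4}$$

Let $C_0$ be the cell containing the origin. Let $\mathbb P^0$ be the Palm law of the mosaic seen from a typical point of $J$.

### 4.1 The response of a single cell

**Lemma 2.** *Almost surely, $f_C=G[\mathbf 1_C]$ lies in $L^2$ for every cell $C$. If $\zeta$ is a bounded mean-zero function of the gray levels of finitely many cells, then*
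$$\mathbb E[\zeta x\mid\mathcal M]=\sum_C\mathbb E[\zeta a_C\mid\mathcal M]\,f_C.\tag{5}$$
*Moreover, $v\,\mathbb E\big[\|f_{C_0}\|_2^2/|C_0|\big]\le\langle x^2\rangle$. The same inequality holds with $f_{C_0}$ and $x$ replaced by their increments over a vector $h$.*

*Proof.* Choose an orthonormal basis $u_0=1$, $u_1(a)=(a-\bar a)/\sqrt v$, $u_2,\dots$ for the gray-level law. Given $\mathcal M$, the products $u_\alpha=\prod_Cu_{\alpha(C)}(a_C)$ with finitely supported $\alpha$ form an orthonormal basis. Let $x_\alpha=\mathbb E[u_\alpha x\mid\mathcal M]$. Bessel's inequality gives $\sum_\alpha x_\alpha^2\le\mathbb E[x^2\mid\mathcal M]$.

For nonnegative functions $F_C$ attached to the cells in a translation-covariant way, stationarity gives
$$\Big\langle\sum_CF_C\Big\rangle=\mathbb E\Big[|C_0|^{-1}\int F_{C_0}\Big].$$
Share each $x_\alpha^2$ with $\alpha\neq0$ equally among the cells in the support of $\alpha$. The identity shows that all these $x_\alpha$ lie in $L^2(\mathbb R^2)$ almost surely.

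Now $k*x_\alpha$ equals $\sqrt v\,k_0*\mathbf 1_C$ if $u_\alpha=u_1(a_C)$, and vanishes for every other $\alpha\ne0$. Hence $x_\alpha$ equals $\sqrt v f_C$ or $0$, respectively. This proves (5) and the norm bound. The same argument applies to increments. ∎

### 4.2 Dead leaves: proof in Setting A

**Lemma 3.** *We have $G=\hat g$ for a signed measure $g$ of total mass $\|g\|\le M$, where $1/M$ is the diameter of the support of the gray-level law. Moreover, $\mathrm{TV}(g*x_0)\le\mathrm{TV}(x)$.*

*Proof.* By (5), the conditional mean of $x$ given $\mathcal M$ and finitely many gray levels is $\mathbb E[x\mid\mathcal M]+\sum(a_C-\bar a)f_C$, summed over those cells. It lies in $[0,1]$. Therefore $\sum_C|f_C|\le M$ almost everywhere.

**Small cells.** We claim that for every disc $B$ and every positive bound, all cells meeting $B$ have diameter below that bound with positive probability. Take a disc $B'=B(0,r_0)$ containing every leaf that can meet $B$, and put $\delta=r_0/m$.

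For $i=m,\dots,1$ in turn, cover the annulus $(i-1)\delta\le|z|\le i\delta$ by the interiors of finitely many leaves, each lying in some half-plane $z\cdot n>(i-2)\delta$ with $|n|=1$. This is possible because each leaf is the closure of its interior. Small displacements do no harm, so the topmost leaves meeting $B'$ are arranged in this order with positive probability. The visible part in $B'$ of each leaf then lies in a cap of depth $2\delta$, whose diameter is $O(\sqrt{r_0\delta})$. This proves the claim.

**The filter is a measure.** By the claim, every complex $u\in C_c$ with $|u|\le1$ is an $L^2$ limit of finite sums $u_m=\sum c_C\mathbf 1_C$ with $|c_C|\le1$, taken from suitable realizations. These satisfy $|G[u_m]|\le M$. Testing $k_0*u_m=k*G[u_m]$ against Schwartz functions gives
$$\|k_0*\chi\|_1\le M\|k*\chi\|_1\quad\text{for all Schwartz }\chi.$$
Taking for $\chi$ a plane wave times a widening Gaussian yields $|G|\le M$. Thus $G[u_m]\to G[u]$ in $L^2$, and $\|G[u]\|_\infty\le M\|u\|_\infty$. By the Riesz representation theorem, $G=\hat g$ with $\|g\|\le M$.

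**The TV bound.** The field $\mathbb E[x\mid\mathcal M]-\bar a$ is a centered stationary functional of a Poisson process. Its chaos expansion shows that it has a spectral density. It is annihilated by $k$, so it vanishes. Hence $\mathbb E[x\mid\mathcal M,(a_C)]=g*x_0$, and Jensen's inequality finishes the proof. ∎

**Lemma 4.** *Let $\delta\to0$ and $K\to\infty$. Let $g_1,g_2$ be signed measures of bounded mass, with $g_1$ supported in a disc $B(p,\delta)$ and $|g_2|(B(p,K\delta))\to0$. Then*
$$\mathrm{TV}((g_1+g_2)*x_0)\ge\mathrm{TV}(g_1*x_0)+\mathrm{TV}(g_2*x_0)-o(1).$$

*Proof.* The measure $g_1*\nabla x_0$ lives on the $\delta$-neighborhood of $J+p$. The mean mass of $|g_2|*|\nabla x_0|$ on this set is at most
$$\ell\int\mathbb P^0\big(\operatorname{dist}(z-p,J)\le\delta\big)\,d|g_2|(z).$$
So it suffices to show that $\mathbb P^0(\operatorname{dist}(z,J)\le\delta)\to0$ whenever $|z|\ge K\delta$. By isotropy, this probability is the mean fraction of the circle of radius $|z|$ that lies within $\delta$ of $J$. We may assume $|z|\to r\in[0,\infty]$.

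If $r=0$, the fraction tends to zero because $J$ is a single $C^1$ arc near a typical point. If $0<r<\infty$, its upper limit is at most the fraction of the circle of radius $r$ covered by $J$. This is almost surely zero, since only countably many circles meet $J$ in positive length. If $r=\infty$, the neighborhoods of $0$ and $z$ involve disjoint sets of leaves, and the probability equals $\mathbb P(\operatorname{dist}(0,J)\le\delta)\to0$. ∎

*Proof of Theorem 1 in Setting A.* Let $K\to\infty$ with $\log K=o(\log\Lambda)$. Draw $\log\rho$ uniformly from $[\log\Lambda,2\log\Lambda]$ and put $\delta=1/\rho$. The quantity
$$(|g|\otimes|g|)\{(z,z'):\delta/K\le|z-z'|\le2K\delta\}\tag{6}$$
has mean at most $M^2\log(2K^2)/\log\Lambda=o(1)$. The average of $|G|^2$ on the circle $|\xi|=\rho$ is at most $M^2$, and its mean is at least $A^2$. We can therefore fix $\rho$ so that (6) is $o(1)$ and the circle average is at least $A^2-o(1)$.

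Next take a grid of squares of side $\delta$. By averaging over its position, we can arrange that the pairs closer than $\delta/K$ that it separates have $|g|\otimes|g|$-mass $o(1)$. The circle average of $e^{-i\xi\cdot(z-z')}$ tends to $1$ for $|z-z'|<\delta/K$, and to $0$ for $|z-z'|>2K\delta$. Hence
$$A^2\le\sum_Sg(S)^2+o(1),$$
where $S$ runs over the squares.

Order the squares by decreasing $|g|(S)$, so that $|g|(S_i)\le M/i$. Pass to a subsequence on which $A\to A^*$, $g(S_i)\to\beta_i$, and each $|g|(S_i)$ converges. Then $(A^*)^2\le\sum_i\beta_i^2$.

If $\beta_i\ne0$, our choice of $\rho$ and of the grid shows that $|g|$ has mass $o(1)$ outside $S_i$ within distance $K\delta$ of its center. Also, the recentered restriction of $g$ to $S_i$ tends to $\beta_i\delta_0$. Its convolution with $x_0$ thus has TV at least $|\beta_i|\tau-o(1)$. Repeated use of Lemma 4, with Lemma 3 and (4), gives
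$$\sum_i|\beta_i|\le A^*\le\Big(\sum_i\beta_i^2\Big)^{1/2}.$$
So at most one $\beta_i$ is nonzero, and its modulus is $A^*$.

Let $g'$ be the restriction of $g$ to that square, or zero if there is none, and let $g''=g-g'$. Lemma 4 now gives $\mathrm{TV}(g''*x_0)\to0$. Correlating with $a_{C_0}-\bar a$ shows that $\mathbb E|g''*\nabla\mathbf 1_{C_0}|(B)\to0$ for every disc $B$. The Fourier transform of $\nabla\mathbf 1_{C_0}$ is nonzero almost everywhere, so every vague limit of $g''$ is zero.

Any vague limit of $g$ is therefore a multiple of a point mass. Passing to the limit in $k*g=k_0$ shows that $k_0^*$ is a multiple of a translate of $k^*$. Both have mass one and mean zero, so they are equal. ∎

*Remark 2.* This proof uses the box constraint on rare, finely textured patches to make $g$ a bounded measure. Setting B shows that recovery does not hinge on this effect. Every filter with $|G|\le1$ satisfies (3), so TV itself must rule out all errors of phase.

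### 4.3 Polygonal mosaics: magnitude and phase of the filter

We now work in Setting B. Constants in $O(\cdot)$ depend only on $W$, $V$ and the image law.

**Lemma 5.** *For all $r>0$, $\int_{|\xi|\le r}|G|^2=O(r^2)$. Consequently $\int|G|^2d\mu_\Lambda$, $A$ and $\mathrm{TV}(x)$ are all $O(1)$.*

*Proof.* The function $\Sigma(\xi)=\mathbb E\big[|\hat{\mathbf 1}_{C_0}(\xi)|^2/|C_0|\big]$ is radial. For a triangle $C$ and large $|\xi|$, we have $|\hat{\mathbf 1}_C(\xi)|\ge c/|\xi|$ when $\xi$ is within angle $c/|\xi|$ of the normal to a side. Also, the Fourier transform of a triangle vanishes identically on no circle about the origin; this is the Pompeiu property [21]. Since $C_0$ is a triangle with positive probability, $\Sigma(\xi)\ge c(1+|\xi|)^{-3}$.

Lemma 2 and (3) give $\int|e^{ih\cdot\xi}-1|^2|G|^2\Sigma=O(|h|)$. Use $h=(1/r,0)$ and $h=(0,1/r)$ to get
$$\int_{|\xi|\le r}|\xi|^2(1+|\xi|)^{-3}|G|^2=O(r).$$
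This proves the bound on the range $|\xi|\ge1/(2W)$. On the remaining disc, $|\hat k|\ge1/2$. The consequences follow by summing over dyadic shells and using (4). ∎

**Lemma 6.** *Let $\psi_0=G/|G|$. For $r\ge1$ and $h\in\mathbb R^2$,*
$$\int_{|\xi|\le r}|\psi_0(\xi+h)-\psi_0(\xi)|\,d\xi=O(|h|r^2).$$

*Proof.* We may assume that $|h|\le1$ and that $h$ is horizontal. We have $\psi_0=F/|F|$, where $F=\hat k_0\overline{\hat k}$ is the transform of a probability measure in the disc of radius $2W$.

For a uniform angle $\alpha$, the integrand is at most $\pi$ times the probability that $\operatorname{Re}(e^{i\alpha}F)$ has different signs at $\xi$ and $\xi+h$. On the line of height $\xi_2$, this real part extends to an entire function bounded by $e^{2W|\zeta|}$. By Jensen's formula, its mean number of zeros in $[-2r,2r]$ is $O(r-\log|F(0,\xi_2)|)$. Each zero accounts for a set of $\xi_1$ of length at most $|h|$.

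It remains to integrate in $\xi_2$. The function $e^{2iW\zeta}F(0,\zeta)$ is bounded by $1$ in the upper half-plane and has modulus at least $e^{-4Wr}$ at $\zeta=ir$. The Poisson inequality for its log-modulus gives $\int_{-r}^r-\log|F(0,\xi_2)|\,d\xi_2\le8\pi Wr^2$. ∎

**Choice of scales.** Fix an even $\varphi\in C_c^\infty(-1,1)$ with $\varphi(0)=1$ and $\hat\varphi\ge0$. Define probability measures on the plane by
$$d\nu_\rho=\frac{\hat\varphi(|\xi|/\rho)}{2\pi^2\rho|\xi|}\,d\xi.$$
Average them over $\rho\in[\Lambda,\Lambda^2]$, uniformly in $\log\rho$. On the band, the density of this average relative to $\mu_\Lambda$ is $\pi^{-1}\int_{|\xi|/\Lambda^2}^{|\xi|/\Lambda}\hat\varphi$. This is at most $1$ and tends to $1$ in $\mu_\Lambda$-measure.

Split $[\Lambda,\Lambda^2]$ into four intervals of ratio $K=\Lambda^{1/4}$. By Lemma 5 and (4), one of them, $[R,KR]$, satisfies
$$\operatorname{avg}_\rho\int|G|\,d\nu_\rho\ge A-o(1).$$
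From now on $\operatorname{avg}_\rho$ is the logarithmic average over $[R,KR]$. Note that $K\to\infty$ and $K\le R^{1/4}$.

**Smoothing the phase.** Fix $\eta\in(0,1/8]$ and put $T=\eta^{-2}$. Let $\Theta$ be an even Schwartz probability density whose transform is supported in the unit disc. Set $\psi=\psi_0*T^2\Theta(T\,\cdot)$. Then $|\psi|\le1$, and $\psi=\hat\Psi$ for a real distribution $\Psi$ supported in the disc of radius $T$.

Lemmas 5 and 6 and the Cauchy–Schwarz inequality give $\int_{|\xi|\le r}|G||\psi-\psi_0|=O(\eta r^2)$ for $r\ge1$. Summing over dyadic shells,
$$\operatorname{avg}_\rho\int G\bar\psi\,d\nu_\rho\ge A-O(\eta)-o(1).\tag{7}$$

### 4.4 The test kernel

Call $p\in J$ *regular* if the following conditions hold.

- The two cells adjacent at $p$ have diameter at most $N$.
- Their edges, together with all edges meeting $B(p,2T+8)$, number at most $N$.
- Any two of these edges are parallel or make an angle of at least $1/N$.
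- Their endpoints are at distance at least $1/N$ from $p$.

Choose $N$ so that regular points carry at least a fraction $1-\eta$ of the edge length. Fix an even probability density $b\in C_c^\infty(-1/N,1/N)$. Constants in $O_\eta(\cdot)$ may also depend on $\eta$, $N$ and $b$.

Let $n_\theta=(\cos\theta,\sin\theta)$ and $e_\theta=\partial_\theta n_\theta$. Use coordinates $z=se_\theta+tn_\theta$ and $\xi=\sigma e_\theta+rn_\theta$. Define
$$\bar\varphi(t)=\operatorname{avg}_\rho\varphi(\rho t)=\int w(r)e^{irt}dr,\qquad w(r)=\operatorname{avg}_\rho\frac{\hat\varphi(r/\rho)}{2\pi\rho},$$
$$\Gamma_\theta=\Psi*[\,b(s)\bar\varphi(t)\,],\qquad P_\theta(t)=\int|\Gamma_\theta(s,t)|\,ds.$$
Here $w$ is a probability density. The kernel $\Gamma_\theta=\Gamma_{\theta+\pi}$ is supported in $B(0,T+2)$. From $|\psi|\le1$, Fourier inversion and Plancherel's theorem,
$$\|\nabla\Gamma_\theta\|_\infty=O_\eta(KR),\qquad\int P_\theta^2\,dt=O_\eta(1/R).\tag{8}$$

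We will place $\Gamma_\theta$ along the edges with arbitrary signs, so we need $P_\theta$ to be essentially at most $1$. This is where the many octaves in (2) are used.

**Lemma 7.** *Let $F:\mathbb R^2\to\mathbb R$ vary along the sequence, with $F$, $\nabla F$ and $\nabla^2F$ uniformly bounded. Suppose its mean over every disc of some fixed radius is at most $c$. Then $\big(\int w(r)F(rn_\theta)\,dr-c\big)_+\to0$ in $L^2(d\theta)$.*

*Proof.* The difference between $F$ and its disc mean is an average, over bounded $h$, of the functions
$$F-F(\cdot-h)=h\cdot\nabla H,\qquad H=\int_0^1F(\cdot-uh)\,du.$$
It suffices to show that the radial and angular components of $\nabla H(rn_\theta)$ have small $w$-averages.

For the radial component, integration by parts bounds the average by $\|H\|_\infty\|w'\|_1\to0$.

The angular component is $X_r(\theta)=e_\theta\cdot\nabla H(rn_\theta)=r^{-1}\partial_\theta[H(rn_\theta)]$. For $|r'|\le|r|$, integration by parts in $\theta$ gives
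$$\Big|\int_0^{2\pi}X_rX_{r'}\,d\theta\Big|\le\mathrm{const}\cdot\min\Big(1,\frac{1+|r'|}{|r|}\Big).$$
Draw $r,r'$ independently from $w$. Since $R,K\to\infty$, both $|r|$ and $\big|\log|r/r'|\big|$ tend to infinity in probability. Hence $\|\int wX_r\,dr\|^2_{L^2(d\theta)}\to0$. ∎

**Lemma 8.** *There is a sequence $\delta\to0$ such that all directions $\theta$ outside a set of measure $o(1)$ satisfy*
$$P_\theta(t_1)^2+P_\theta(t_2)^2\le1+\eta\quad\text{whenever }|t_1-t_2|\ge\delta.\tag{9}$$

*Proof.* By a diagonal argument, it suffices to treat a fixed $\delta\in(0,1)$. We may assume $|t_i|\le T+2$. Take $\beta\in C_c^\infty(-\tfrac12,\tfrac12)$ with $0\le\beta\le1$ and $\beta=1$ near $0$. Put
$$\chi_i(s,t)=\big(b*\operatorname{sgn}\Gamma_\theta(\cdot,t_i)\big)(s)\ \beta\big((t-t_i)/\delta\big).$$
These two functions have disjoint supports, so $\chi_1^2+\chi_2^2\le1$.

Let $\psi_i=\widehat{\chi_i\Psi}=(2\pi)^{-2}\hat\chi_i*\psi$. Since $\bar\varphi$ is supported in $|t|\le1/R$, for large $R$ we have
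$$P_\theta(t_i)=\Psi\big(\chi_i\,\bar\varphi(t_i-t)\big)=\int w(r)e^{irt_i}\psi_i(rn_\theta)\,dr.$$
Thus the left side of (9) is at most $\int w(r)F(rn_\theta)\,dr$, where $F=|\psi_1|^2+|\psi_2|^2$.

First hold the pair $(\chi_1,\chi_2)$ fixed. Consider any disc of radius $Y$, and truncate $\psi$ to the concentric disc of radius $Y+\sqrt Y$. On the smaller disc, this changes $\psi_i$ by at most $\int_{|\xi|>\sqrt Y}|\hat\chi_i|$. After truncation, Plancherel's theorem and $\chi_1^2+\chi_2^2\le1$ bound $\int F$ by the area of the larger disc. So for a large fixed $Y$, all disc means of $F$ are at most $1+\eta/4$. By Lemma 7, its ray averages are at most $1+\eta/2$ outside a set of directions of measure $o(1)$.

The pair actually depends on $\theta,t_1,t_2$ and $\psi$. However, all pairs that can occur have a common compact support and a common $C^4$ bound. They therefore form a totally bounded set in the norm $\|\hat\chi\|_1$, and this norm controls $F$ uniformly. Applying the previous paragraph to a fine finite net proves (9). ∎

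Call $\theta$ *good* if (9) holds, and let $t_\theta\in[-T-2,T+2]$ maximize $P_\theta$. For good $\theta$,
$$P_\theta\le1+\eta\ \text{ everywhere},\qquad P_\theta(t)\le\tfrac34\ \text{ for }|t-t_\theta|\ge\delta.\tag{10}$$

### 4.5 The gradient concentrates on strips

At $p\in J$, let $n_p=n_{\theta_p}$ be a unit normal, pointing from a cell $C^-$ into a cell $C^+$. Put $\varsigma_p=\operatorname{sgn}(a_{C^+}-a_{C^-})$. Let $J'$ be the set of regular points with good direction, and define the stationary vector field
$$\phi(z)=\int_{J'}\varsigma_p\,n_p\,\Gamma_{\theta_p}(z-p)\,d\mathcal H^1(p).$$

**Lemma 9.** $\langle\phi\cdot\nabla x\rangle\ge A\tau-O(\eta)-o(1)$.

*Proof.* Let $u=\mathbf 1_{C^+}-\mathbf 1_{C^-}$. By (5), $\mathbb E[\varsigma_px\mid\mathcal M]=\frac{\tau}{2\ell}G[u]$. Campbell's formula and Plancherel's theorem give
$$\langle\phi\cdot\nabla x\rangle=\tau\,\mathbb E^0\big[\mathbf 1_{\rm regular}\mathbf 1_{\rm good}\operatorname{avg}_\rho I^\rho_\theta\big],\qquad I_\theta^\rho=\int G\bar\psi\ m(\xi\cdot e_\theta,\xi\cdot n_\theta)\,d\xi,$$
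where
$$m(\sigma,r)=\frac{U(\sigma,r)\,\hat b(\sigma)\,\hat\varphi(r/\rho)}{8\pi^2\rho},\qquad U=\widehat{\partial_tu}.$$
Choose the orientation of the normal by a fair coin. By isotropy, $\theta$ is then uniform and independent of the mosaic expressed in the coordinates $(s,t)$. Fix a regular configuration in these coordinates.

Parallel edges are collinear. So $\partial_tu$ is the sum of $\gamma(s)\delta_0(t)$, where $\gamma=2$ on the support of $b$, and of measures on transversal edges. Consequently
$$U=O_\eta(1),\qquad\|m\|_1=O_\eta(1),\qquad\int\hat\gamma\hat b\,d\sigma=4\pi,$$
and $U(\sigma,r)\to\hat\gamma(\sigma)$ as $|r|\to\infty$, locally uniformly in $\sigma$.

Let $\overline m(q)$ and $\overline{|m|}(q)$ be the averages of $m$ and $|m|$ over the circle of radius $q$. On the two arcs $|\sigma|\le q/\sqrt2$, use $\sigma$ as the variable of integration. Elsewhere, use the rapid decay of $\hat b$. This gives
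$$\overline{|m|}(q)=O_\eta\big(\rho^{-1}q^{-1}(1+q/\rho)^{-2}\big),\qquad\rho q\,\overline m(q)=\frac{\hat\varphi(q/\rho)}{2\pi^2}+o(1).$$
The second formula is uniform for $q/\rho$ in compact subsets of $(0,\infty)$. Both are uniform over regular configurations.

Summing over dyadic shells with Lemma 5, we obtain
$$\operatorname{avg}_\theta I_\theta^\rho=\int G\bar\psi\,d\nu_\rho+o(1),\qquad\operatorname{avg}_\theta|I_\theta^\rho|^2\le\|m\|_1\int|G|^2\,\overline{|m|}=O_\eta(1).$$
By the second bound, omitting the directions that are not good costs $o(1)$. The claim follows from (7), since $\mathbb P^0(\text{regular})\ge1-\eta$ and $A=O(1)$. ∎

For each edge with good direction $\theta\in[0,\pi)$, shift its line by $t_\theta n_\theta$. Take the points within $\delta$ of the shifted line and within $T+2$ of the edge. Let $\Omega$ be the union of these strips. Its only randomness comes from $\mathcal M$. Put $h=R^{-3/2}$ and $x_h=j_h*x$.

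**Lemma 10.** $\langle\mathbf 1_{\Omega^c}|\nabla x_h|\rangle\le O(\eta)+o(1)$.

*Proof.* All edges on one line together contribute at most $P_\theta(t)$ to $|\phi(z)|$, where $t$ is the signed distance of $z$ from that line. By regularity, at most $N$ lines contribute on a given unit square, and their angles are at least $1/N$.

Let $X$ be the set where two different lines each contribute more than $\eta/N$. By (10),
$$|\phi|\le1+2\eta-\tfrac18\mathbf 1_{\Omega^c}+O_\eta(1)\mathbf 1_X.\tag{11}$$

By (8), the set $\{t:P_\theta(t)>\eta/N\}$ has length $O_\eta(1/R)$. Two transversal families of strips with these total widths overlap in area $O_\eta(R^{-2})$. Thus $\langle\mathbf 1_X\rangle=O_\eta(R^{-2})$. By (3), $\langle|\nabla x_h|^2\rangle=O(1/h)$. Hence
$$\langle\mathbf 1_X|\nabla x_h|\rangle=O_\eta(R^{-1/4}).$$

By (8), $\phi$ has Lipschitz constant $O_\eta(KR)$. Replacing $x$ by $x_h$ in Lemma 9 therefore costs $O_\eta(KRh)=O_\eta(R^{-1/4})$. Combining that lemma with (11),
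$$A\tau-O(\eta)-o(1)\le(1+2\eta)\,\mathrm{TV}(x)-\tfrac18\langle\mathbf 1_{\Omega^c}|\nabla x_h|\rangle.$$
Now use $\mathrm{TV}(x)\le A\tau=O(1)$. ∎

### 4.6 Proof of Theorem 1 in Setting B

Let $G^*=\hat k_0^*/\hat k^*$. By Fatou's lemma, it satisfies the first bound of Lemma 5.

**The limiting response.** By (5), $v|\nabla f_{C_0}|\le\mathbb E[|\nabla x|\mid\mathcal M]$, and the same holds after mollification. Together with Lemma 2, this bounds the expectation of
$$\|f_{C_0}\|_2^2/|C_0|+\int(1+|z|)^{-3}\,d|\nabla f_{C_0}|.$$
Almost surely, this quantity stays bounded along some subsequence. Every $L^2$-bounded subsequence of $f_{C_0}$ converges weakly to the unique $L^2$ solution $f$ of
$$k^**f=k_0^**\mathbf 1_{C_0}.\tag{12}$$
So $f$ exists, $\hat f=G^*\hat{\mathbf 1}_{C_0}$, and $\int(1+|z|)^{-3}d|\nabla f|<\infty$.

**One line per direction.** Fix an open disc $B$ and put
$$Y=\int_{B\setminus\Omega}|\nabla j_h*f_{C_0}|+\eta\,\|f_{C_0}\|_2^2/|C_0|.$$
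By Lemma 10 and Fatou's lemma, $\mathbb E\liminf Y=O(\eta)(1+|B|)$.

For a fixed mosaic, only finitely many edges produce strips that meet $B$. Parallel edges produce the same shifted line. Along a subsequence attaining $\liminf Y$, the strips therefore shrink to finitely many pairwise non-parallel lines. By lower semicontinuity, the mass of $|\nabla f|$ in $B$ off these lines is at most $\liminf Y$.

The function $f$ does not depend on $\eta$. Letting $\eta\to0$, we find that almost surely, in every disc, finite families of pairwise non-parallel lines carry all but an arbitrarily small part of $|\nabla f|$. Gradients of planar $BV$ functions have no atoms. Hence $\nabla f$ is concentrated on the lines to which it gives positive mass, and no two of these are parallel.

**Only three directions.** Suppose $C_0$ is a triangle, which has positive probability. Consider a line $\{t=c\}$ that is parallel to none of its sides. Take Schwartz functions $\chi,\omega$ on $\mathbb R$ with $\hat\chi$ compactly supported, $\hat\omega$ supported in $[1,2]$, and $\omega(0)=1$. As $r\to\infty$,
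$$\int\chi(s)\,\omega(r(t-c))\,d\nabla f\longrightarrow\int_{\{t=c\}}\chi\,d\nabla f.$$

We estimate the left side in the Fourier domain, with constants that may depend on these choices. The transform of the test function is $O(1/r)$. It is supported in a rectangle of area $O(r)$, at distance comparable to $r$ from the origin. On that rectangle, the transform of $\nabla\mathbf 1_{C_0}$ is $O(1/r)$, and $\int|G^*|=O(r^{3/2})$ by Lemma 5 and Cauchy–Schwarz. The left side is thus $O(r^{-1/2})$, so the line carries no mass.

**Identification.** It follows that $\nabla f$ lives on at most three lines, one parallel to each side of $C_0$. The function $f$ is constant on each region of their complement. It vanishes on the unbounded regions because $f\in L^2$, and it is nonzero by (12). Hence
$$f=c\,\mathbf 1_{\alpha C_0+p}\qquad\text{with }c>0,\ \alpha\ne0,\ p\in\mathbb R^2.$$

Let $S$ and $S_0$ be the convex hulls of the supports of $k^*$ and $k_0^*$. All factors in (12) are nonnegative, so
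$$S+\alpha C_0+p=S_0+C_0.$$
The boundaries of $S$ and $S_0$ contain segments in only countably many directions. By isotropy, the sides of $C_0$ almost surely avoid them. Take a side of $C_0$ of length $l$, and compare the faces of both sums in the direction of its outward normal. Their lengths are $\max(\alpha,0)\,l$ and $l$, so $\alpha=1$.

Now (12) says that $k_0^*$ is a multiple of a translate of $k^*$. Equal masses and means give $k^*=k_0^*$. This is the required contradiction. ∎

**Limitations.** The results concern a continuous image model with isotropic geometry and independent gray levels. The proofs use compactness, so they give no rates for $\Lambda_0$ or $\kappa$, and they do not give consistency at a fixed noise level. We prove recovery of the blur, and make no claim about the minimizing image. Curved edges are covered only under the box constraint. Finally, $\Phi_\Lambda$ is not convex, and we give no algorithmic guarantee.

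## 5 Conclusion

The choice of scale normalization can make the global minimizers of TV blind deconvolution recover the blur on images with occlusions. In both of our settings, every $L^p$ norm prefers a half-deblurred image for some large blur. The geometric mean (2) recovers all blurs in a given disc to any prescribed accuracy, provided that its band is high enough, the image is large, and the regularization and noise are small. The remaining tolerance cannot be removed by any positive lower semicontinuous normalization.
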